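# Stratified Sample Selection without Labels: A Sharp Margin Threshold for Linearly Separable Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised learning is usually benchmarked with stratified labelled sets, which cannot be drawn before the labels are known. We determine exactly how large a linear margin guarantees that label-free selection can reproduce proportional stratification. Suppose that the features lie in the unit ball of a Hilbert space, and that each class is separated from the rest of the pool with margin $\gamma$ by a hyperplane through the origin. If $\gamma>1/7$, then for every budget a single subset gives every such class its proportional share of labels, up to an additive constant. The constant depends only on $\gamma$, although our bound on it is very large. If $\gamma\le 1/7$, no such constant exists. There are then pools on which, for budgets linear in the number of classes, no label-free rule improves asymptotically on random sampling in class balance or class coverage. We also show that the threshold is $1/(3\sqrt3)$ for hyperplanes with a bias, and that it is the distance ratio $\sqrt3$ for classes separated by balls.

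## 1 Introduction

Semi-supervised learning (SSL) trains a model from a large unlabeled pool and a few annotated samples. When the budget is low, the choice of those samples matters. Random sampling misses a class's share of the $m$ labels by about the square root of that share. With $K$ large classes of equal size, it needs about $K\ln K$ labels to see all of them. Stratified sampling removes both defects, but it uses the labels that we have yet to acquire.

Shao et al. [27] propose RDSS, which selects samples once, from pretrained features alone, by minimizing a variant of the maximum mean discrepancy (MMD). In their experiments it often matches or exceeds stratified sampling. Their theory concerns the discrepancy and does not address this comparison. We study the question that the comparison raises: *how good must the features be for a label-free rule to stratify the unknown classes?*

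The usual measure of feature quality is linear separability. It does not make the classes identifiable, since a pool can have many incompatible labelings of large margin. A label-free rule has to balance all of them. Existing tools give two kinds of guarantee:

1. Kernel methods control a class count through the norm of the class indicator in a reproducing kernel Hilbert space (RKHS). A margin bounds the norm of a separating function, which need not be the indicator.
2. Classes of margin $\gamma$ have VC dimension $d=O(\gamma^{-2})$. This gives imbalance $O(m^{1/2-1/(2d)})$ [23], and coverage of $K$ equal classes with $O(dK\log K)$ labels [19]. These are the best dimension-free bounds that we know of.

We show that the optimal guarantee changes abruptly at an explicit margin. All results assume features in the unit ball and a one-versus-rest margin that holds on the whole pool. Our contributions are as follows.

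- For $\gamma>1/7$, we give a label-free rule with imbalance $O_\gamma(1)$ on all classes of margin $\gamma$ at once. The bound is independent of the dimension, the pool size, the budget and the number of classes. The rule covers $K$ equal classes with $O_\gamma(K)$ labels.
- For $\gamma\le1/7$, we construct pools on which no selection of $O(K)$ samples is asymptotically better than a random one.
- We find the exact boundary for every pair of decision thresholds. The positive side rests on a structure theorem: all separable classes are signed sums of cells from boundedly many partitions of the pool.

## 2 Related Work

**Sample Selection for SSL.** Label-free rules based on covering, clustering and distribution matching often outperform random sampling at low budgets [3, 15, 27, 28]. Sener and Savarese [26] analyze selection through the core-set loss. Ashtiani et al. [2] use a ball margin to recover clusters with adaptive queries. We allow no queries before the selection is complete.

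**Model-Free Subsampling.** Herding [6], kernel thinning [9] and the Gram–Schmidt walk design [18] balance functions of bounded norm in a prescribed feature space. Our last step uses the rounding method of Beck and Fiala [5]. Our lower bound uses random subsets of a grid, in the spirit of lower bounds for $\epsilon$-nets [1, 4]. We analyze it by weak regularity [11] and the dense-model argument of [14].

**Margins and Equality Tests.** Constant margin is equivalent to constant randomized communication cost [21]. It does not imply a bounded factorization norm, or computability by boundedly many equality tests. The hypercube is a counterexample [16, 17]. Our structure theorem identifies the margin at which such examples first appear. Related decompositions assume an exact norm bound or a group structure [7, 12, 13]. Our proof is guided by ideas from stability theory: weakly normal relations [20], weak limits and projections in Hilbert space [8], and the exclusion of long half-graphs [22]. It uses no result from model theory.

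## 3 Problem Setup

Let $\mathbb B$ be the closed unit ball of a real Hilbert space, and let $x_1,\dots,x_n\in\mathbb B$ be the unlabeled pool. The $x_i$ may be normalized embeddings or the features of a Gaussian kernel. A *label-free rule* sees the pool and chooses $S\subset[n]$ with $|S|=m$, possibly at random.

**Definition 3.1 (Separable class).** Let $-1\le b<a\le1$. A set $A\subset[n]$ is *$(a,b)$-separable* if some $w\in\mathbb B$ satisfies
$$\langle x_i,w\rangle\ge a\quad(i\in A),\qquad \langle x_i,w\rangle\le b\quad(i\notin A).$$
It has *margin $\gamma$* if it is $(\gamma,-\gamma)$-separable.

The *imbalance* of $S$ on $A$ is
$$\Delta_S(A)=\Big|\,|S\cap A|-\frac{m|A|}{n}\Big| .$$
Proportional stratified sampling achieves $\Delta_S(A)<1$ on each true class. Uniform sampling without replacement has $\mathbb E\,\Delta_S(A)^2=mp(1-p)\frac{n-m}{n-1}$, where $p=|A|/n$.

**Remark 1.** A margin above $1/7$ does not allow the classes to be recovered. Take $x_i=(e_0+e_i)/\sqrt2$ with $e_0,\dots,e_n$ orthonormal. Every set $A$ of five points has margin $1/\sqrt{42}>1/7$, as witnessed by $w=(2\sum_{i\in A}e_i-e_0)/\sqrt{21}$. Repeating each point makes these classes as large as we like.

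## 4 Label-Free Stratification

### 4.1 Quantification of Separability

Let $\psi$ be the convex envelope of $t^3$ on $[-1,1]$:
$$\psi(t)=\begin{cases}(3t-1)/4,&-1\le t\le 1/2,\\ t^3,&1/2\le t\le1.\end{cases}$$
It is increasing, convex and 3-Lipschitz, and $\psi(t)\le t$.

**Definition 4.1 (Slack).** The slack of $(a,b)$ is
$$\varepsilon(a,b)=\min\{\psi(a)-b,\ \psi(-b)+a\}.$$

We always have $\varepsilon(a,b)\le a-b$. Moreover, $\varepsilon(\gamma,-\gamma)=\psi(\gamma)+\gamma$ is positive exactly when $\gamma>1/7$.

The function $\psi$ arises from two projections. Project a sample $x$ onto a subspace containing a classifier $w$, and then project the result onto a subspace containing $x$. The score can fall from $\langle x,w\rangle$ to $\psi(\langle x,w\rangle)$, and no further. Positive slack means that this operation cannot carry a score across the gap $(b,a)$. We use it repeatedly to simplify a sample without changing its label.

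### 4.2 Sampling Algorithm

The algorithm accepts any target profile $\pi\in[0,1]^n$ with integer sum $m$. We write $\pi(A)=\sum_{i\in A}\pi_i$. The constant profile $\pi_i=m/n$ gives proportional stratification. Other profiles can put more weight on sparse regions to encourage diversity.

> **Algorithm 1: Label-free stratification**
>
> **Input:** the pool, a profile $\pi$, and $(a,b)$ with slack $\varepsilon>0$.
>
> 1. Form the list of Lemma A.1 for the pool, with $\tau=\varepsilon/8$. Let $W$ consist of the listed vectors that have no score in $(b+\tau,a-\tau)$.
> 2. Compute the maps $f_1,\dots,f_R$ of Theorem 5.1 for the pool, $W$ and $(a-\tau,b+\tau)$.
> 3. Round $\pi$ by Lemma A.6, preserving its total and balancing the level sets of every pair $(f_j,f_{j'})$.
>
> **Output:** the set $S$ of coordinates rounded to 1.

**Computational complexity.** For fixed $(a,b)$, the algorithm uses a number of real arithmetic operations, including square roots, that is polynomial in $n$. It accesses the pool only through its Gram matrix. The degree of the polynomial depends on $\varepsilon$.

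## 5 Theoretical Analysis

All proofs are in Appendix B.

### 5.1 Structure of Separable Classes

**Theorem 5.1.** Suppose $\varepsilon=\varepsilon(a,b)>0$. Let $X,W\subset\mathbb B$ be finite, with $\langle x,w\rangle\notin(b,a)$ for all $x\in X$ and $w\in W$. Then there are maps $f_j$ on $X$, maps $g_j$ on $W$ and signs $\sigma_j$, for $1\le j\le R$, such that
$$\mathbf 1\{\langle x,w\rangle\ge a\}=\sum_{j=1}^R\sigma_j\,\mathbf 1\{f_j(x)=g_j(w)\}\qquad(x\in X,\ w\in W).\tag{1}$$
Here $R\le\exp\exp(\operatorname{poly}(1/\varepsilon))$, independently of $X$, $W$ and the dimension.

Each equality matrix has factorization norm at most 1. Hence sign matrices of margin $\gamma>1/7$ have factorization norm bounded in terms of $\gamma$ alone.

### 5.2 Imbalance and Core-Set Loss Bounds

**Theorem 5.2.** Suppose $\varepsilon=\varepsilon(a,b)>0$. There is a constant $C\le\exp\exp(\operatorname{poly}(1/\varepsilon))$ with the following property. For every pool in $\mathbb B$ and every profile $\pi$ with integer sum $m$, Algorithm 1 returns a set $S$ of size $m$ with
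$$\big|\,|S\cap A\cap B|-\pi(A\cap B)\big|\le C$$
for all $(a,b)$-separable sets $A$ and $B$.

**Corollary 5.3.** Under the same assumptions, take $\pi_i=m/n$.

1. Every $(a,b)$-separable class has $\Delta_S(A)\le C$.
2. If $m>\beta CK$, every $(a,b)$-separable class with at least $n/(\beta K)$ points receives a label.
3. Suppose that a binary labeling and a classifier both have $(a,b)$-separable positive sets. Then the classifier's error rates on $S$ and on the pool differ by at most $4C/m$.

Parts 1 and 2 follow by taking $B=A$. Part 3 follows from $\mathbf 1_{A\triangle B}=\mathbf 1_A+\mathbf 1_B-2\cdot\mathbf 1_{A\cap B}$. It bounds the core-set loss studied in [26, 27], here for the 0–1 loss.

### 5.3 A Matching Lower Bound

**Theorem 5.4.** Suppose $\psi(a)\le b<a$, and let $\lambda,\xi>0$. There are an integer $K$, a pool of $n\ge\lambda K$ unit vectors, and a finite family of labelings $[n]\to[K]$ whose classes are all $(a,b)$-separable, with the following properties. Let $A$ be the class of a uniformly random label under a uniformly random labeling from the family. Then
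$$\Pr\big(\big||A|-n/K\big|>\xi n/K\big)\le\xi,$$
and every set $S$ of size $m\le\lambda K$ satisfies
$$\mathbb E\,\Delta_S(A)^2\ge \frac mK-\xi,\qquad \Pr(S\cap A=\emptyset)\ge e^{-m/K}-\xi .$$

By averaging, the same bounds hold for randomized rules. On this pool, uniform sampling has mean squared imbalance at most $m/K$ and miss probability at most $e^{-(1-\xi)m/K}+\xi$. It is therefore optimal in both respects as $\xi\to0$.

**Corollary 5.5.** The following holds if and only if $\varepsilon(a,b)>0$: there is a constant $C(a,b)$ such that every pool in $\mathbb B$ and every budget $m\le n$ admit a set with imbalance at most $C(a,b)$ on all $(a,b)$-separable classes.

## 6 Choice of Classifier and Margin Thresholds

We now consider three common models of separation. In each, the parameters $w$, $t$, $u$ and $r$ may depend on the class.

| Model | Inside the class | Outside the class | Threshold |
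|---|---|---|---|
| Linear, $w\in\mathbb B$ | $\langle x,w\rangle\ge\gamma$ | $\langle x,w\rangle\le-\gamma$ | $\gamma=1/7$ |
| Linear with bias, $w\in\mathbb B$, $t\in\mathbb R$ | $\langle x,w\rangle\ge t+\gamma$ | $\langle x,w\rangle\le t-\gamma$ | $\gamma=1/(3\sqrt3)$ |
| Ball, center $u$, radius $r>0$ | $\lVert x-u\rVert\le r$ | $\lVert x-u\rVert\ge cr$ | $c=\sqrt3$ |

The first two models assume a pool in $\mathbb B$. The third allows any finite pool in a Hilbert space.

**Theorem 6.1.** In each model, if the parameter exceeds the threshold, then every pool and every budget admit one set $S$ whose imbalance on all admissible classes is bounded in terms of that parameter alone. At or below the threshold, the conclusion of Theorem 5.4 holds with admissible classes.

## 7 Conclusion

A linear margin guarantees label-free stratification, up to an additive constant, exactly when the slack is positive. In that case all possible classes are built from boundedly many partitions of the pool, so they can be balanced together without being identified. At margin $1/7$ this structure is lost, and there are pools on which random sampling is asymptotically optimal at low budgets. Two natural next steps are to reduce the constant and to allow a small fraction of margin violations.

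## A Technical Lemmas

The first lemma is the perceptron argument [25].

**Lemma A.1.** Given $v_1,\dots,v_N\in\mathbb B$ and $\tau>0$, one can list at most $(2N+1)^{1/\tau^2}$ vectors of $\mathbb B$ such that every $u\in\mathbb B$ has a listed $u'$ with $\max_i|\langle u-u',v_i\rangle|\le\tau$.

*Proof.* Start from $u'=0$. While $|\langle u-u',v_i\rangle|>\tau$ for some $i$, add $\pm\tau v_i$ to $u'$, with the sign of that inner product, and project onto $\mathbb B$. Each step lowers $\|u-u'\|^2$ by at least $\tau^2$. List the outcomes of all sequences of at most $1/\tau^2$ steps. ∎

**Lemma A.2 (Two projections).** Let $y,w\in\mathbb B$, and let $P,Q$ be orthogonal projections with $Pw=w$ and $Qy=y$. Then
$$\langle QPy,w\rangle\ge\psi(\langle y,w\rangle).$$

*Proof.* Put $G=QP$. Then $\langle y,Gw\rangle=\langle y,w\rangle$. Since $GG^*G=QPQP$, we also have $\langle y,GG^*Gw\rangle=\langle QPy,w\rangle$.

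Consider the self-adjoint contraction $\begin{pmatrix}0&G\\G^*&0\end{pmatrix}$ and the vector $(y,w)/\sqrt2$. The spectral measure of this vector lies on $[-1,1]$ and has mass at most 1. Add an atom at 0 to obtain a probability measure $\nu$. Then
$$\int t\,d\nu=\langle y,w\rangle,\qquad\int t^3\,d\nu=\langle QPy,w\rangle .$$
We have $t^3\ge\psi(t)$ on $[-1,1]$, because $4t^3-3t+1=(t+1)(2t-1)^2$. Jensen's inequality finishes the proof. ∎

**Definition A.3.** A vector $y\in\mathbb B$ is an *$\eta$-limit* of $V\subset\mathbb B$ if for every $u\in\mathbb B$ there is $v\in V$ with $|\langle y-v,u\rangle|\le\eta$.

The vector $v$ may depend on $u$. A $\delta$-limit of a set of $\eta$-limits of $V$ is an $(\eta+\delta)$-limit of $V$.

**Lemma A.4 (Regularity).** Let $(v_i)_{i\in I}$ be a finite family in $\mathbb B$, let $o$ be a vector, and let $0<\delta<1$. Then $I$ can be partitioned into at most $L=(5/\delta)^{25/\delta^4}$ cells, each with an orthogonal projection $P$ fixing $o$, such that for all $i,j$ in the cell:

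1. $\|Pv_i-Pv_j\|\le\delta$;
2. $Pv_i$ is a $2\delta$-limit of the family.

*Proof.* We process pairs consisting of an index set and a subspace $E$, starting from $I$ and $\operatorname{span}(o)$. Split the index set into at most $(5/\delta)^{\dim E}$ groups, in each of which the vectors $P_Ev_i$ have diameter at most $\delta$. For each group, apply Lemma A.1 to the residuals $v_i-P_Ev_i$ with $\tau=\delta/2$.

Suppose that some listed $u'$ has $|\langle v_i-P_Ev_i,u'\rangle|>\delta/2$ for every $i$ in the group. Then process that group again with the subspace $E+\operatorname{span}(u')$. This raises $\|P_Ev_i\|^2$ by more than $\delta^2/4$ for all its members.

Otherwise, declare the group a cell, with $P=P_E$. For every $u\in\mathbb B$, some member $j$ then has $|\langle v_j-Pv_j,u\rangle|\le\delta$. Together with property 1, this gives property 2.

Along any branch, the subspace is enlarged fewer than $4/\delta^2$ times. So both $\dim E$ and the number of splittings along the branch are at most $5/\delta^2$. ∎

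Now let $X,W,a,b,\varepsilon$ be as in Theorem 5.1, and fix
$$T=\lceil 8/\varepsilon^2\rceil,\qquad \eta=\varepsilon/10,\qquad\delta=\eta/(4T),\qquad \ell=\lceil TL^T\rceil,$$
where $L$ is given by Lemma A.4. If $y$ is an $\eta$-limit of $X$ and $w\in W$, then exactly one of
$$\langle y,w\rangle\ge a-\eta,\qquad\langle y,w\rangle\le b+\eta$$
holds. Write $h_y(w)=+$ in the first case and $h_y(w)=-$ in the second. We call $h_y:W\to\{+,-\}$ the *pattern* of $y$.

**Lemma A.5 (Shared patterns).** There are sets $H(x)$ for $x\in X$ and $H(w)$ for $w\in W$, each containing at most $\ell$ patterns of $\eta$-limits of $X$, with the following property. For every pair $(x,w)$, some $h\in H(x)\cap H(w)$ satisfies $h(w)=h_x(w)$.

*Proof.* **Construction.** We build finite sets $Y_0=X,Y_1,\dots,Y_T$ such that $Y_t$ consists of $4t\delta$-limits of $X$. Given $Y_t$, proceed in two steps.

- For each $w\in W$, apply Lemma A.4 to $Y_t$ with $o=w$. Let $P_{y,w}$ be the projection of the cell containing $y$. Fix one member of each cell, and let $\bar y_t(y,w)$ be the projection of the fixed member of the cell of $y$.
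- For each $y\in Y_t$, apply Lemma A.4 to $(P_{y,w}y)_{w\in W}$ with $o=y$. Let $Q_{y,w}$ be the projection of the cell containing the index $w$. Fix one member of each cell, and let $y_t^+(y,w)$ be the projection of the fixed member of the cell of $w$.

Abbreviating $P=P_{y,w}$ and $Q=Q_{y,w}$, we have
$$\|\bar y_t(y,w)-Py\|\le\delta,\qquad\|y_t^+(y,w)-QPy\|\le\delta.\tag{2}$$
The vectors $Py$ and $\bar y_t(y,w)$ are $(4t+2)\delta$-limits of $X$. The vectors $y_t^+(y,w)$ are $(4t+4)\delta$-limits, and they form $Y_{t+1}$. Since $4T\delta=\eta$, all of these have patterns.

For fixed $w$, the map $\bar y_t(\cdot,w)$ takes at most $L$ values. For fixed $y$, the map $y_t^+(y,\cdot)$ takes at most $L$ values.

Given $(x,w)$, define $y_0=x$ and $y_{t+1}=y_t^+(y_t,w)$. As $w$ varies, $y_t$ takes at most $L^t$ values. Let $H(x)$ consist of their patterns, for $t<T$. Let $H(w)$ consist of the patterns of $\bar y_t(y,w)$, for $t<T$ and $y\in Y_t$. Both sets have size at most $\ell$.

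**The sign at $w$ is preserved.** Suppose $h_{y_t}(w)=+$. Lemma A.2, inequality (2), and the monotonicity and Lipschitz bound of $\psi$ give
$$\langle y_{t+1},w\rangle\ge\psi(a)-3\eta-\delta\ge b+\varepsilon-4\eta>b+\eta .$$
Hence $h_{y_{t+1}}(w)=+$. If $h_{y_t}(w)=-$, apply Lemma A.2 to $-w$ instead. This gives
$$\langle y_{t+1},w\rangle\le-\psi(-b)+3\eta+\delta\le a-\varepsilon+4\eta<a-\eta,$$
so $h_{y_{t+1}}(w)=-$. Thus $h_{y_t}(w)=h_x(w)$ for every $t$.

**Some pattern is shared.** Write $P_t$ for the first projection applied to $y_t$. By (2), $\|y_{t+1}\|\le\|P_ty_t\|+\delta$. Both norms are at most 1, so
$$\|y_{t+1}\|^2\le\|P_ty_t\|^2+2\delta=\|y_t\|^2-\|y_t-P_ty_t\|^2+2\delta .$$
Summing gives $\sum_{t<T}\|y_t-P_ty_t\|^2\le1+2T\delta\le2$. Some $t<T$ therefore satisfies
$$\|y_t-\bar y_t(y_t,w)\|\le\sqrt{2/T}+\delta\le\varepsilon/2+\delta<a-b-2\eta .$$
Two $\eta$-limits with different patterns are at distance at least $a-b-2\eta$. So $y_t$ and $\bar y_t(y_t,w)$ have the same pattern, and it lies in $H(x)\cap H(w)$. ∎

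The next lemma is Beck–Fiala rounding [5] with additional partition constraints.

**Lemma A.6 (Rounding).** Let $\mathcal P$ be a partition of $[n]$. Let $\mathcal F$ be a family of subsets of $[n]$ in which each index lies in at most $R$ sets, where $R\ge1$. For every $\pi\in[0,1]^n$ there is $\pi'\in[0,1]^n$ such that:

1. $\pi'$ agrees with $\pi$ on the integral coordinates of $\pi$;
2. every part of $\mathcal P$ keeps its sum and contains at most one fractional coordinate of $\pi'$;
3. $|\pi'(F)-\pi(F)|\le2R$ for every $F\in\mathcal F$.

*Proof.* Call a coordinate *live* if it is fractional and its part contains another fractional coordinate. Suppose that $q>0$ coordinates are live. At most $q/2$ parts contain a live coordinate, and fewer than $q/2$ sets of $\mathcal F$ contain more than $2R$ live coordinates. So some nonzero direction, supported on the live coordinates, preserves the sums over all these parts and sets. Move along it until a live coordinate reaches 0 or 1, and repeat.

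The set of live coordinates shrinks at each step. The sum over $F$ stays fixed until $F$ has at most $2R$ live coordinates. Afterwards only those coordinates of $F$ move, and each has net change at most 1. ∎

For the lower bound, consider $\mathbb Z_M^{k-1}$ with the uniform measure. A *cylinder* is a subset whose indicator ignores some coordinate. A *box* is an intersection of cylinders, so it is the intersection of one cylinder for each ignored coordinate. Put $\|f\|_\square=\max_U|\mathbb E f\mathbf 1_U|$, where $U$ ranges over boxes. The following argument is standard [11, 14].

**Lemma A.7 (Dense model).** Let $0<\rho,\kappa<1$ and $S\subset X\subset\mathbb Z_M^{k-1}$, with $\|\mathbf 1_X-\rho\|_\square\le\kappa2^{-k/\kappa^2}$. Then some function $g$ with $0\le g\le\rho$ satisfies $\|\mathbf 1_S-g\|_\square\le2\kappa$.

*Proof.* Start from the trivial partition, and let $g_0$ denote the conditional expectation of $\mathbf 1_S$ on the current partition. While some box $U$ has $|\mathbb E(\mathbf 1_S-g_0)\mathbf 1_U|>\kappa$, refine the partition by the $k-1$ cylinders defining $U$. Each refinement raises $\mathbb Eg_0^2$ by more than $\kappa^2$. The process therefore stops with at most $2^{k/\kappa^2}$ atoms.

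The complement of a cylinder is a cylinder, so every atom $U$ is a box. Hence $\mathbb E(\mathbf 1_S-\rho)\mathbf 1_U\le\kappa2^{-k/\kappa^2}$. Summing over the atoms on which $g_0>\rho$ gives $\mathbb E(g_0-\rho)_+\le\kappa$. Take $g=\min(g_0,\rho)$. ∎

## B Proof of Theorems

### Proof of Theorem 5.1

One player holds $x\in X$ and another holds $w\in W$. They may ask *equality tests* of the form "$f(x)=g(w)$?", and both hear the answer. We show that boundedly many tests decide whether $\langle x,w\rangle\ge a$.

**The protocol.** At stage $i$, both players know sets $X_i\ni x$ and $W_i\ni w$, starting from $X_1=X$ and $W_1=W$. They apply Lemma A.5 to $(X_i,W_i)$, making all choices by a fixed rule. They also apply it with the roles of $X_i$ and $W_i$ exchanged. Each player then has a list of patterns on $W_i$ and a list of patterns on $X_i$.

1. They look for a shared pattern $h$ on $W_i$ with $h(w)=-$. The holder of $w$ discards its other patterns, and $\ell^2$ tests compare the two lists. If there is no match, Lemma A.5 shows that $\langle x,w\rangle\ge a$, and they stop.
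2. In the same way, they look for a shared pattern $h'$ on $X_i$ with $h'(x)=+$. If there is none, then $\langle x,w\rangle\le b$, and they stop.
3. Otherwise, both players know the first matches $h$ and $h'$. They continue with
$$X_{i+1}=\{x'\in X_i:h'(x')=+\},\qquad W_{i+1}=\{w'\in W_i:h(w')=-\}.$$

**The number of stages.** Suppose that stages $1,\dots,N$ all reach step 3. At stage $i$, let $s_i$ be an $\eta$-limit of $X_i$ with pattern $h$, and let $r_i$ be an $\eta$-limit of $W_i$ with pattern $h'$. For $i<j$, every $x'\in X_j$ has $\langle x',r_i\rangle\ge a-\eta$, and every $w'\in W_j$ has $\langle s_i,w'\rangle\le b+\eta$. By Definition A.3,
$$\langle s_j,r_i\rangle\ge a-2\eta,\qquad\langle s_i,r_j\rangle\le b+2\eta\qquad(i<j).$$

Such a half-graph cannot be long (compare [10]). Hilbert's inequality [24] states that the matrix with entries $1/(j-i)$ off the diagonal, and zeros on it, has operator norm at most $3.1415\ldots<3.2$. Apply it in each coordinate and use Cauchy–Schwarz:
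$$3.2N\ge\sum_{i<j}\frac{\langle s_j,r_i\rangle-\langle s_i,r_j\rangle}{j-i}\ge0.6\,\varepsilon\sum_{q=1}^{N-1}\frac{N-q}{q}\ge0.6\,\varepsilon N(\ln N-1).$$
Thus $N\le e^{1+6/\varepsilon}$, and the protocol uses at most $D=2\ell^2(e^{1+6/\varepsilon}+1)$ tests.

**The decomposition.** Each player's next query value depends only on that player's input and the previous answers. The protocol is therefore a binary decision tree of depth at most $D$, with a fixed equality test at each node. On inputs that cannot reach a node, define its query values arbitrarily.

The indicator of reaching a leaf is a product of at most $D$ factors of the form $\mathbf 1\{f=g\}$ or $1-\mathbf 1\{f=g\}$. A product of equality indicators is the indicator that two tuples are equal. Expanding and summing over the accepting leaves gives (1) with $R\le4^D$. Finally, $\ln\ell\le\operatorname{poly}(1/\varepsilon)$, which gives the stated bound on $R$. ∎

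### Proof of Theorem 5.2

With $\tau=\varepsilon/8$, the pair $(a-\tau,b+\tau)$ has slack at least $\varepsilon-4\tau=\varepsilon/2$. By Lemma A.1, every $(a,b)$-separable set has the form $\{i:\langle x_i,w\rangle\ge a-\tau\}$ for some $w\in W$. By Theorem 5.1, its indicator is a signed sum of $R$ indicators of level sets, one for each $f_j$ and possibly empty.

Let $\mathcal F$ consist of the level sets of the maps $i\mapsto(f_j(x_i),f_{j'}(x_i))$. Each index lies in at most $R^2$ of them. For separable $A$ and $B$, the product $\mathbf 1_A\mathbf 1_B$ is a signed sum of at most $R^2$ of their indicators.

Apply Lemma A.6 with the one-part partition. The result has sum $m$ and at most one fractional coordinate, so it has none. It is the indicator of a set $S$ of size $m$, whose error on $A\cap B$ is at most $2R^4$. This proves the bound.

For the operation count, fix $(a,b)$. All constructed vectors lie in the span of the pool, whose coordinates can be computed from the Gram matrix. The set $W$, the families in Lemma A.5 and the lists in Lemma A.4 all have size polynomial in $n$. The decision tree has boundedly many nodes, and the query value of one input at one node requires boundedly many runs of Lemma A.5. The rounding solves at most $n$ linear systems. ∎

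### Proof of Theorem 5.4

We choose, in this order, a small $\rho>0$, a large integer $k$, a small $\kappa>0$ and a large integer $M$.

**The pool.** Let $\Omega=\mathbb Z_M^k$. For $\omega\in\Omega$, let $\omega_{-i}$ be the word $\omega$ with coordinate $i$ erased, and let $\Omega_i\cong\mathbb Z_M^{k-1}$ be the set of such words. Form $X_i\subset\Omega_i$ by keeping each word independently with probability $\rho$.

Put $\zeta=\kappa2^{-k/\kappa^2}$. There are at most $2^{kM^{k-2}}$ boxes in $\Omega_i$. For each box $U$, Hoeffding's inequality gives
$$\Pr\big(|\mathbb E(\mathbf 1_{X_i}-\rho)\mathbf 1_U|>\zeta\big)\le2e^{-2\zeta^2M^{k-1}}.$$
For large $M$ we can therefore fix sets with $\|\mathbf 1_{X_i}-\rho\|_\square\le\zeta$ for all $i$. The pool is indexed by their disjoint union $X$.

**The labelings.** Let $A_\omega=\{\omega_{-1},\dots,\omega_{-k}\}\cap X$ and $K=M^{k-1}$. For each $s\in\mathbb Z_M$, an erased word has exactly one completion with coordinate sum $s$. So the $K$ sets $A_\omega$ with $\sum_j\omega_j=s$ partition $X$, with some parts possibly empty. These partitions are our $M$ labelings. The random class in the theorem is $A=A_\omega$ with $\omega$ uniform in $\Omega$.

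**The features.** Encode each letter by a standard basis vector of $\mathbb R^M$, and an erased letter by 0. For $z\in X$, this gives
$$\|z-\omega\|^2=1\ \text{ if }z\in A_\omega,\qquad\|z-\omega\|^2\ge3\ \text{ otherwise}.\tag{3}$$
For $0<\theta<1$, let $\phi$ be the Gaussian feature map with $\langle\phi(z),\phi(z')\rangle=\theta^{\|z-z'\|^2}$. Define the unit vectors
$$x_z=\big(\sqrt\beta\,\phi(z),\sqrt{1-\beta}\big),\qquad w_\omega=\big(\sqrt\beta\,\phi(\omega),-\sqrt{1-\beta}\big).$$
If $a\ge1/2$, take $\theta=a$ and $\beta=1$. Here $a<1$, because $\psi(a)<a$. If $a<1/2$, take $\theta=1/2$ and $\beta=2(1+a)/3$. In both cases the score on $A_\omega$ is $\beta\theta-(1-\beta)=a$. Elsewhere it is at most $\beta\theta^3-(1-\beta)=\psi(a)\le b$. So every class is $(a,b)$-separable.

**The class counts.** Fix $S\subset X$ of size $m\le\lambda K$, and put $\mu=m/K$. Let $F_i$ be the indicator of $S\cap X_i$ on $\Omega_i$. The count
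$$J=|S\cap A_\omega|=\sum_{i=1}^kF_i(\omega_{-i})$$
has mean $\mu$. Lemma A.7 gives functions $0\le G_i\le\rho$ with $\|F_i-G_i\|_\square\le2\kappa$. Let $J'$ be a sum of Bernoulli variables that are independent given $\omega$ and have conditional means $G_i(\omega_{-i})$.

The probability of a given value of $(F_i(\omega_{-i}))_{i\le k}$ is the expectation of a product of factors $F_i$ or $1-F_i$. Replace $F_i$ by $G_i$ one index at a time. When $\omega_i$ is fixed, the factor with index $j\ne i$ is a $[0,1]$-valued function on $\Omega_i$ that ignores coordinate $j$. The product of these factors is an average of box indicators, so each replacement costs at most $2\kappa$. Hence the laws of $J$ and $J'$ are within total variation distance $k2^k\kappa$.

Write $o(1)$ for terms that vanish as $\kappa\to0$, with $\lambda,\rho,k$ fixed, uniformly in $S$. Both $J$ and $J'$ lie in $[0,k]$,so their first two moments differ by $o(1)$. In particular, $\Lambda=\sum_iG_i(\omega_{-i})$ has mean $\mu+o(1)$. Use $1-G_i\ge e^{-G_i/(1-\rho)}$ and Jensen's inequality for the miss probability, and the conditional variance of $J'$ for the variance:
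$$\Pr(J=0)\ge\mathbb E\,e^{-\Lambda/(1-\rho)}-o(1)\ge e^{-\mu/(1-\rho)}-o(1),\qquad\operatorname{Var}J\ge(1-\rho)\mu-o(1).\tag{4}$$

The same replacement argument, with $\mathbf 1_{X_i}$ and the constant $\rho$, shows that $|A|$ is within total variation distance $o(1)$ of a $\operatorname{Binomial}(k,\rho)$ variable. Thus $n/K=\mathbb E|A|=\rho k+o(1)$. The ratio $Z=|A|K/n$ has mean 1 and variance at most $1/(\rho k)+o(1)$. Since $\Delta_S(A)=|(J-\mu)-\mu(Z-1)|$,
$$\big(\mathbb E\,\Delta_S(A)^2\big)^{1/2}\ge(\operatorname{Var}J)^{1/2}-\lambda(\operatorname{Var}Z)^{1/2}.\tag{5}$$

Take $\rho$ small, then $k$ large, then $\kappa$ small. Inequalities (4) and (5) give both bounds, uniformly in $\mu\le\lambda$. Chebyshev's inequality for $Z$ gives the bound on class sizes, and $n\ge\lambda K$ holds because $\rho k$ is large. ∎

### Proof of Corollary 5.5

Sufficiency is Corollary 5.3. If $\psi(a)\le b$, apply Theorem 5.4 with integer $\lambda\to\infty$ and $m=\lambda K$. If $\psi(-b)\le-a$, do the same for the pair $(-b,-a)$. The complement of a $(-b,-a)$-separable set is $(a,b)$-separable and has the same imbalance. ∎

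### Proof of Theorem 6.1

**Linear classes.** Apply Corollary 5.3 when $\gamma>1/7$. For $\gamma\le1/7$, apply Theorem 5.4 with $(a,b)=(1/7,-1/7)$, noting that $\psi(1/7)=-1/7$.

**Linear classes with bias.** The maximum of $t-\psi(t)$ on $[-1,1]$ is $g_*=2/(3\sqrt3)$, attained at $t=1/\sqrt3$. Theorem 5.4 with $a=1/\sqrt3$ and $b=a^3$ gives the lower bound.

Now suppose $2\gamma=g_*+3\tau$ with $\tau>0$. The empty set and the whole pool have imbalance zero. For any other admissible class, both $t+\gamma$ and $t-\gamma$ lie in $[-1,1]$. Round the first down and the second up, on a fixed finite grid of mesh at most $\tau$ that contains $\pm1$. The resulting pair has $a-b\ge g_*+\tau$, so its slack is at least $\tau$.

Apply Theorem 5.1 once for each such pair of grid points, taking one witness for each separable set. Then apply Lemma A.6, with the one-part partition, to all the resulting level sets. The number of level sets containing an index and the number of terms in each class are both bounded in terms of $\gamma$. So is the imbalance.

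**Classes separated by balls.** The lower bound follows from (3), using the encoded words themselves as features. For the upper bound we may assume $\sqrt3<c'<c\le2$. Fix a center and a radius for each of the finitely many admissible classes.

First consider the classes with radii in a band $[r_0c'/c,\,r_0]$. In the feature space of the kernel $2^{-\|x-x'\|^2/r_0^2}$, they are $(1/2,\,2^{-c'^2})$-separable. This pair has positive slack, because $2^{-c'^2}<1/8$. Theorem 5.1 therefore applies to each band.

For $t\in\mathbb Z$, let $\mathcal P_t$ be the partition into connected components of the graph that joins pool points at distance at most $2^t$. Call a class of radius $r$ *active* at stage $t$ if $(c-1)r\le2^t<4r$. Since $4/(c-1)<8$, each class is active at no more than three stages. At any stage, the active radii lie in $O_c(1)$ bands.

Start from $\pi_i=m/n$ at a stage before any class is active. Increase $t$ until all active stages have passed and $\mathcal P_t$ has one part. At stage $t$, apply Lemma A.6 with $\mathcal P_t$ and the level sets for the active bands. For a class $A$ of radius $r$, there are three phases.

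- While $2^t<(c-1)r$, the class is a union of parts, so its sum is preserved exactly.
- At each active stage, its sum changes by $O_c(1)$.
- Its last active stage has $2^t\ge2r$, so $A$ lies within one part. After that stage it has at most one fractional coordinate, and all later stages together change its sum by at most 1.

The final vector has sum $m$ and at most one fractional coordinate. It is therefore the indicator of a set $S$ of size $m$ with $\Delta_S(A)=O_c(1)$ for every admissible class. ∎

## C Limitation

Our bound on the additive constant is doubly exponential in a power of the inverse slack, and the polynomial running time has a large degree. Algorithm 1 shows what is achievable but is not a practical replacement for RDSS, and we report no experiments. We do not claim that RDSS itself attains our guarantee.

The margin must separate each class from all other pool points. Soft margins and multiclass margins defined only through an argmax are not covered. The lower bound concerns worst-case pools, so particular pools may be easy to stratify below the threshold. Finally, we control class counts and the core-set loss of separable classifiers, rather than the final accuracy of a particular SSL method.
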